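# Sharp Limits on Minimum MMD Estimation under Gradient Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang et al. (2026) proved that preconditioned gradient descent (PGD) for minimum maximum mean discrepancy (MMD) estimation converges asymptotically under a gradient-dominance condition, with constant $C$, and a projection-residual condition, with constants $\mathfrak R<1$ and $U$. We determine the best guarantee these conditions allow. Put $\kappa=1-\mathfrak R^2$. For the Gaussian kernel, small $C,\kappa$ and large $T,m$, the minimax MMD error with $T$ simulator calls and $m$ observations has order
$$\frac{U^2}{\kappa^2C^{3/2}\,T}+\frac1{\sqrt{\kappa Cm}} .$$
The lower bound covers all randomized algorithms, and PGD attains it after a change of ridge parameter. The exact minimum MMD estimator has expected error at most $2/\sqrt m$, so the second term is a computational–statistical gap. Closing it takes exponentially many simulator calls. Under the randomized exponential time hypothesis, it takes exponential time even when the simulator's code is given.

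## 1 Introduction

A minimum MMD estimator fits a model $\{\mathbb P_\theta\}$ by minimizing a kernel distance to the data (Briol et al., 2019). Its statistical guarantee needs no assumption on the model. With $m$ observations, of which a fraction $\varepsilon$ is contaminated, its MMD error is $O(m^{-1/2}+\varepsilon)$ in every dimension (Chérief-Abdellatif and Alquier, 2022). This guarantee concerns the global minimizer of a non-convex objective.

Kang et al. (2026) address the computation of that minimizer. Their PGD scheme projects the velocity field of the MMD gradient flow onto the directions in which the model can move. They prove global convergence provided that this field dominates the objective and that a bounded parameter update captures a fixed share of it. Their theorem is asymptotic and needs the sample size to grow with the number of iterations. They leave non-asymptotic rates open and suggest that the projection condition is necessary. This leads to the following question:

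> *When these conditions hold, how accurate can an efficient algorithm be, and can it match the exact estimator?*

We answer it with matching upper and lower bounds. Theorem 3.1 shows that PGD achieves the rate in the abstract when its ridge is the norm of the current velocity field. The theorem requires no relation between $m$ and $T$, and it allows misspecification and contamination. With the original ridge, the worst-case error is at least of order $T^{-1/2}$ (Proposition 3.2).

Our main results show that neither term of the rate can be improved. Theorem 4.1 treats the first term, even for a known target. Theorem 4.2 treats the second. In parameter dimension $p$, every algorithm that makes fewer than $2^p$ simulator calls needs of order $1/(\kappa C)$ times as many observations as the exact estimator. Robustness to contamination degrades similarly. Theorem 4.4 shows that the sample-size gap persists for simulators given as programs.

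We use the residual condition in the slightly weaker form on which the proof of Kang et al. relies. Remark 4.6 gives the results for their literal statement, where the power of $\kappa$ in the first term remains open.

**Notations:** Euclidean norms are written $|\cdot|$. The norm and inner product of vector-valued $L_2(\rho)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\partial_u$ for the derivative in $\theta$ along $u$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c>0$ is a sufficiently small absolute constant.

## 2 Background & Related Work

**Minimum MMD estimators.** For a kernel $k$, the witness function of two laws is $f_{\mathbb P,\mathbb Q}=\int k(x,\cdot)\,\mathrm d(\mathbb P-\mathbb Q)(x)$. Its norm in the reproducing kernel Hilbert space is $\operatorname{MMD}(\mathbb P,\mathbb Q)$. The model is $\mathbb P_\theta=(G_\theta)_\#\rho$ on $\mathbb R^d$, where $G$ is a simulator and $\theta$ ranges over a convex set $\Theta\subseteq\mathbb R^p$. For a target $\mathbb Q$ and an empirical measure $\widehat{\mathbb Q}$, set
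$$D(\theta)=\operatorname{MMD}(\mathbb P_\theta,\mathbb Q),\qquad D_*=\inf_\Theta D,\qquad \eta=\operatorname{MMD}(\widehat{\mathbb Q},\mathbb Q).$$
By the triangle inequality, a global minimizer of $\operatorname{MMD}(\mathbb P_\theta,\widehat{\mathbb Q})$ has $D-D_*\le2\eta$.

We call the data *$\varepsilon$-contaminated* if they are $m$ independent draws from a law within total variation distance $\varepsilon$ of $\mathbb Q$. For $0\le k\le1$, this gives $\mathbb E\eta\le m^{-1/2}+\sqrt2\,\varepsilon$. Huber's model is the special case in which the sampling law dominates $(1-\varepsilon)\mathbb Q$.

**Preconditioned gradient descent.** Define
$$A_\theta u=\partial_uG_\theta,\qquad v_\theta=\nabla f_{\mathbb P_\theta,\mathbb Q}\circ G_\theta,\qquad \hat v_\theta=\nabla f_{\mathbb P_\theta,\widehat{\mathbb Q}}\circ G_\theta .$$
The PGD iteration of Kang et al. is
$$\theta_{t+1}=\theta_t-\gamma_t\,(A_{\theta_t}^*A_{\theta_t}+\lambda_t\mathrm{Id})^{-1}A_{\theta_t}^*\hat v_{\theta_t}.\tag{1}$$
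They form $\hat v_{\theta_t}$ with a decreasing lengthscale $\ell_t$ and take $\lambda_t\propto(\gamma_t\ell_t^{-2})^{2/5}$. Earlier optimization guarantees assume convexity (Chérief-Abdellatif and Alquier, 2022) or treat specific models (Alon et al., 2021).

Iteration (1) resembles the Levenberg–Marquardt method. We take from that literature the idea of damping by the residual norm and the accompanying majorization argument (Fan and Yuan, 2005; Nesterov, 2007; Marumo et al., 2020).

**Oracle lower bounds.** Theorem 4.1 adapts the randomly rotated chain of Carmon et al. (2020). Yue et al. (2023) use chains to prove deterministic lower bounds under the Polyak–Łojasiewicz inequality, and Masiha et al. (2026) treat other Łojasiewicz exponents. Those results concern oracles for the objective, whereas a simulator also reveals the preconditioner. Yudin and Gasnikov (2026) prove lower bounds for nonlinear systems, addressing a question that Nesterov raised for nondegenerate Jacobians. Here the Jacobian may degenerate.

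**Computational–statistical gaps.** Hiding a minimizer in a set of exponentially small volume is a classical device (Nemirovski and Yudin, 1983). Jin et al. (2018) obtain a gap between polynomial and exponential query budgets when an objective is observed with uniformly bounded error. Blanc et al. (2025) derive gaps in PAC learning from worst-case hardness. In our setting, the algorithm sees the raw data and the population objective must satisfy gradient dominance. The minimax bounds of Cribeiro-Ramallo et al. (2026) concern a different task, estimating the value of the MMD.

## 3 Parametric MMD Descent with Adaptive Ridge

This section states the conditions and gives the upper bound that Section 4 will match.

**Assumption 1 (Kernel).** The kernel $k(x,y)=\psi(x-y)$ is Gaussian, or Matérn with smoothness greater than $1$, and $\psi(0)=1$. The unit of length is chosen so that $\nabla^2\psi(0)=-\mathrm{Id}$. For the Gaussian kernel, this means that the lengthscale is $1$.

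**Assumption 2 (Regularity).** The map $\theta\mapsto G_\theta(z)$ is $C^2$. Both $G_\theta$ and $\partial_uG_\theta$ lie in $L_2(\rho)$, and $\|\partial_u^2G_\theta\|\le|u|^2$ for all $\theta,u$.

The next two conditions are imposed at a given $\theta$. Throughout, $C,\kappa\in(0,1]$ and $U\ge1$.

**Assumption 3 (Gradient dominance).** $\|v_\theta\|^2\ge C\,(D(\theta)^2-D_*^2)$.

**Assumption 4 (Projection residual).** Some $u$ with $|u|\le U$ satisfies $\|A_\theta u-v_\theta\|^2\le(1-\kappa)\|v_\theta\|^2$.

Kang et al. also ask that $u$ minimize $\|A_\theta u-v_\theta\|$, although their proof does not use this. We call that version the *exact form* of Assumption 4.

The constant in Assumption 2 is a normalization. A bound $B|u|^2$ reduces to it by rescaling $\theta$, which replaces $U^2$ by $BU^2$. The entrywise bound $\mathfrak T_3$ of Kang et al. gives $B\le p\sqrt{\mathfrak T_3}$.

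**Theorem 3.1 (Non-asymptotic convergence of PGD).** *Let Assumptions 1 and 2 hold. Run (1) at the fixed kernel $k$, with $\gamma_t\in(0,1/6]$ and $\lambda_t=\|\hat v_{\theta_t}\|$, making no move if $\lambda_t=0$. Suppose that the iterates stay in $\Theta$, and that Assumptions 3 and 4 hold at each iterate with $D(\theta_t)\le2D(\theta_0)$. Then, for every $T\ge1$,*
$$D(\theta_T)-D_*\ \le\ \frac{114\,U^2}{\kappa^2C^{3/2}\sum_{t<T}\gamma_t}+\frac{5\eta}{\sqrt{\kappa C}} .$$

Appendix A contains the proof. The bound holds for each realization of the data, and the algorithm does not need to know $C$, $\kappa$ or $U$. An annealing schedule that reaches its final lengthscale after finitely many steps is covered from that step onwards.

The choice of ridge matters, as the next result shows.

**Proposition 3.2 (Slowness of the original ridge).** *Use the Gaussian kernel and $\widehat{\mathbb Q}=\mathbb Q$. Fix $\bar\gamma,\bar\lambda>0$ and put $a=\max\{1,\bar\gamma,\bar\gamma^{3/5}/\bar\lambda\}$. For each $T$, there is a well-specified model with $p=d=1$ such that:*

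1. *Assumption 2 holds, and Assumptions 3 and 4 hold on $\{D\le2D(\theta_0)\}$ with $C=1/3$ and $\kappa=U=1$.*
2. *For all schedules $\gamma_t\le\bar\gamma$ and $\ell_t\ge1$, both gradient descent and PGD with $\lambda_t=\bar\lambda(\gamma_t\ell_t^{-2})^{2/5}$ satisfy $D(\theta_T)\ge1/(30\sqrt{aT})$.*

This is also proved in Appendix A.

## 4 Lower Bounds for Parametric MMD Estimation

We now use the Gaussian kernel, $\Theta=\mathbb R^p$ and $\theta_0=0$. Let $\mathcal I(C,\kappa,U)$ be the class of well-specified instances $(G,\mathbb Q)$, in any dimensions $p$ and $d$, with the following properties.

- Assumption 2 holds, and $\|G_\theta\|^2\le3$ and $\|A_\theta\|_{\rm op}\le1$ for all $\theta$.
- Assumptions 3 and 4 hold at every $\theta$ with $D(\theta)\le2D(0)$.
- At these $\theta$, Assumption 4 also holds when $v_\theta$ is formed with any lengthscale in $[1,100]$.

The last range is that of the annealing schedule recommended by Kang et al. In the instances of Theorems 4.1 and 4.2, the conditions hold on a whole ball containing the sublevel set. One may therefore also take $\Theta$ to be that ball.

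An *algorithm* receives the data and $\rho$, and may use randomness and unlimited computation. It learns about $G$ through adaptively chosen *simulator calls*. A call at $\theta$ returns the entire function $G_\theta$ and all its derivatives in $\theta$. One call suffices for an iteration of gradient descent, natural gradient descent or PGD, at any lengthscale. The output $\hat\theta$ need not have been queried.

**Theorem 4.1 (Lower bound on simulator calls).** *Let $C\le1/48$, $\kappa\in(0,1]$, $U\ge1$ and $T\ge1$. For every algorithm that makes at most $T$ calls, even one that knows $\mathbb Q$, there is an instance in $\mathcal I(C,\kappa,U)$ on which, with probability at least $1/2$,*
$$D(\hat\theta)\ \ge\ c\min\Big\{C,\ \frac{U^2}{\kappa^2C^{3/2}T}\Big\}.$$
*The instance has $d=1$ and $p=O(T\log(2T))$.*

The proof is in Appendix B. The model is uniform on two points $\pm(s+h(\theta))$, with $s\asymp\sqrt C$. This is the one-dimensional case of the sphere example of Kang et al., with a radius that is hard to minimize.

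**Theorem 4.2 (Computational–statistical gap).** *Let $C,\kappa\le c$, $p,m\ge1$ and $\varepsilon\in[0,1)$. For every algorithm that makes fewer than $2^p$ calls, there are an instance in $\mathcal I(C,\kappa,1)$ with $p$ parameters and an $\varepsilon$-contaminated sampling law such that, with probability at least $1/2$,*
$$D(\hat\theta)\ \ge\ c\min\Big\{C,\ \frac{m^{-1/2}+\varepsilon/\sqrt p}{\sqrt{\kappa C}}\Big\}.$$
*In Huber's model, the same holds with $\varepsilon/p$ in place of $\varepsilon/\sqrt p$.*

The proof is in Appendix C, and its idea is as follows. The model is the product of a Gaussian location family and a pair of opposite points that rotate on a circle of radius about $\sqrt C$. Most of the error comes from the angle of this pair. The angle can be corrected only inside a small ball around the true parameter.

Outside that ball, the location mismatch points towards it, and is just large enough for Assumptions 3 and 4 to hold. Sampling noise hides this mismatch. The data then confine the true parameter only to a region of exponentially larger volume, which the algorithm must search.

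Let $\mathcal E(T,m)$ be the infimum, over algorithms with $T$ calls and $m$ clean observations, of the supremum of $\mathbb E D(\hat\theta)$ over $\mathcal I(C,\kappa,U)$. Theorem 3.1 with $\gamma_t=1/6$, Theorem 4.1, and Theorem 4.2 with $p=\lceil\log_2(T+1)\rceil$ give the following.

**Corollary 4.3 (Minimax rate).** *For $C,\kappa\le c$, $U\ge1$ and all $T,m\ge1$,*
$$c\min\{C,\mathfrak e\}\ \le\ \mathcal E(T,m)\ \le\ 684\,\mathfrak e,\qquad\text{where}\quad \mathfrak e=\frac{U^2}{\kappa^2C^{3/2}T}+\frac1{\sqrt{\kappa Cm}} .$$

The same choice of $p$ shows that, for small $\varepsilon$, the contamination term $\varepsilon/\sqrt{\kappa C}$ of Theorem 3.1 is optimal up to a factor $O(\sqrt{\log(2T)})$.

A practitioner often has the source code of the simulator, and the next theorem shows that this does not remove the gap. The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

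**Theorem 4.4 (Gap for explicit simulators).** *Under rETH, there is $c'>0$ with the following property. Fix $C,\kappa\le c$ and a polynomial sample size $m=m(p)$. Consider instances in $\mathcal I(C,\kappa,1)$ presented by a polynomial-size, polynomial-time program for $G$, together with $m$ clean observations rounded to polynomially many bits. No randomized algorithm running in time $2^{c'p}\operatorname{poly}(p)$ achieves*
$$D(\hat\theta)\le c'\min\{C,(\kappa Cm)^{-1/2}\}$$
*with probability at least $1/2$ on all such instances.*

The proof is in Appendix D.

**Remark 4.5 (Necessity of the residual condition).** Fix $C=c$. Taking $\kappa=c/m$ in Theorem 4.2 gives a constant error for every sample size, unless $2^p$ calls are made. Taking $\kappa=1$ and $U^2=T$ in Theorem 4.1 gives a constant error for every $T$, although the residual is zero. Hence neither inequality in Assumption 4 can be dropped from a uniform, dimension-free guarantee. In this sense, the necessity suggested by Kang et al. holds for every algorithm.

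**Remark 4.6 (The exact form).** Theorem 3.1 applies unchanged under the exact form of Assumption 4. The instances of Theorems 4.2 and 4.4 satisfy the exact form once $U\ge c^{-1}\kappa^{-1/2}$, by Proposition C.1. The instance of Theorem 4.1 built for $\kappa=1$ satisfies it for every $\kappa$. For such $U$, the lower bound in Corollary 4.3 therefore holds under the exact form with the factor $\kappa^{-2}$ removed from the first term.

## 5 Conclusions, Limitations and Future Work

Under gradient dominance and the projection-residual condition, PGD with an adaptive ridge is minimax optimal in both simulator calls and observations. No lengthscale schedule or other preconditioner improves its worst-case order. These conditions nevertheless do not make the accuracy of the exact estimator efficiently attainable.

The lower bounds use the Gaussian kernel and purpose-built simulators whose dimension grows with the budget. They match the upper bound when $C$ and $\kappa$ are small and the error is below $C$. Like the theorem of Kang et al., our upper bound treats expectations under $\rho$ as exact. We leave open the power of $\kappa$ in the optimization term under the exact form, the logarithmic factor in the contamination term, and the statistical term when $\kappa$ is close to $1$.

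# Appendices

Appendix A proves the results of Section 3, and Appendices B–D prove the lower bounds. Appendix E contains the two kernel computations they use.

## A Proof of Theorem 3.1

Bochner's theorem and Assumption 1 give $\|\nabla^2\psi\|_{\rm op}\le1$ everywhere. Hence $x\mapsto k(x,\cdot)$ is $1$-Lipschitz into the Hilbert space, and every witness function satisfies
$$|\nabla f_{\mathbb P,\mathbb Q}|\le\operatorname{MMD}(\mathbb P,\mathbb Q)\le\sqrt2,\qquad \|\nabla^2f_{\mathbb P,\mathbb Q}\|_{\rm op}\le2 .$$
In particular, $\|\hat v_\theta-v_\theta\|\le\eta$. Put $\widehat D(\theta)=\operatorname{MMD}(\mathbb P_\theta,\widehat{\mathbb Q})$. With $w=G_{\theta'}-G_\theta$ and $f=f_{\mathbb P_\theta,\widehat{\mathbb Q}}$, expanding the square gives
$$\widehat D(\theta')^2-\widehat D(\theta)^2=2\,\mathbb E[f(G_\theta+w)-f(G_\theta)]+\operatorname{MMD}^2(\mathbb P_{\theta'},\mathbb P_\theta)\le2\langle\hat v_\theta,w\rangle+3\|w\|^2.\tag{A.1}$$

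**Descent.** Fix an iteration and drop its index. The case $\lambda=0$ is trivial, so let $\lambda>0$. Put $\Delta=(A^*A+\lambda\mathrm{Id})^{-1}A^*\hat v$ and
$$S=\langle\hat v,A\Delta\rangle=\|A\Delta\|^2+\lambda|\Delta|^2=\max_{u'}\big\{2\langle\hat v,Au'\rangle-\|Au'\|^2-\lambda|u'|^2\big\}.\tag{A.2}$$
Since $\lambda|\Delta|^2=\langle\hat v,A\Delta\rangle-\|A\Delta\|^2\le\|\hat v\|^2/4$, we have $|\Delta|^2\le\lambda/4$.

By Assumption 2, the displacement is $w=-\gamma A\Delta+q$ with $\|q\|\le\gamma^2|\Delta|^2/2$. Using (A.1) and $\gamma\le1/6$,
$$\widehat D(\theta_{t+1})^2-\widehat D(\theta_t)^2\le-2\gamma S+\gamma^2\lambda|\Delta|^2+6\gamma^2\|A\Delta\|^2+\tfrac32\gamma^4|\Delta|^4\le-\gamma S.\tag{A.3}$$
Thus $\widehat D(\theta_t)$ is nonincreasing.

**Size of the decrease.** Suppose that Assumption 4 holds at this iterate and that $\eta\le\sqrt\kappa\|v\|/2$. The assumption reads $2\langle v,Au\rangle\ge\kappa\|v\|^2+\|Au\|^2$. As $2\eta\|Au\|\le2\eta^2+\|Au\|^2/2$, it follows that
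$$2\langle\hat v,Au\rangle\ge\tfrac12\big(\kappa\|v\|^2+\|Au\|^2\big).$$
In (A.2), take $u'=\sigma u$ with $\sigma=\kappa\|v\|/(6U^2)\le1/2$. Since $\lambda\le\frac32\|v\|$,
$$S\ge\tfrac12\sigma\kappa\|v\|^2-\tfrac32\sigma^2U^2\|v\|=\frac{\kappa^2\|v\|^3}{24U^2}.\tag{A.4}$$

**Recursion.** Write $D_t=D(\theta_t)$ and $\widehat D_t=\widehat D(\theta_t)$, so that $|D_t-\widehat D_t|\le\eta$. If $\widehat D_t-D_*\le4\eta/\sqrt{\kappa C}$ for some $t\le T$, then monotonicity gives $D_T-D_*\le5\eta/\sqrt{\kappa C}$, and we are done.

Otherwise $D_0>3\eta$, so $D_t\le D_0+2\eta\le2D_0$ for all $t\le T$. Assumptions 3 and 4 therefore apply. Moreover, $D_t\pm D_*\ge\frac34(\widehat D_t\pm D_*)$. Put $x_t=(\widehat D_t^2-D_*^2)^{1/2}$, which is at least $\widehat D_t-D_*>0$. Assumption 3 yields
$$\|v_{\theta_t}\|\ge\tfrac34\sqrt C\,x_t\ge3\eta/\sqrt\kappa .$$
Hence (A.4) applies, and (A.3) gives $x_{t+1}^2\le x_t^2(1-b\gamma_tx_t)$ with $b=\kappa^2C^{3/2}/(57U^2)$. Since $(1-y)^{-1/2}\ge1+y/2$ on $[0,1)$, we obtain
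$$x_{t+1}^{-1}\ge x_t^{-1}+b\gamma_t/2 .$$
Summing over $t<T$ and using $D_T-D_*\le x_T+\eta$ proves the theorem. ∎

### A.1 Proof of Proposition 3.2

Let $\delta^2=1/(8aT)$ and $\theta_0=0$. Let $\mathbb P_\theta$ be the point mass at $x=\delta\sin(\theta+\frac14)$, and let $\mathbb Q$ be the point mass at $0$. Then $D^2=2(1-e^{-x^2/2})\in[\frac34x^2,x^2]$. At lengthscale $\tau^{-1/2}\ge1$, we have $v=\tau xe^{-\tau x^2/2}$.

At $\tau=1$, this gives $v^2\ge D^2/3$. On $\{D\le2D(0)\}$ we have $|\sin(\theta+\frac14)|\le1/\sqrt3$. So $Au=v$ has a solution with $|u|\le|\tan(\theta+\frac14)|\le1$. Assumption 2 holds because $\delta\le1$. This proves part 1.

Since $|A^*v|\le\tau\delta^2$, a step of either method has length at most $a\delta^2$. Hence $|\theta_T|\le1/8$, and $D(\theta_T)\ge\frac{\sqrt3}2\delta\sin\frac18\ge1/(30\sqrt{aT})$. ∎

## B Proof of Theorem 4.1

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put $\chi(t)=1-\Psi(t/2)$, which equals $1$ for $t\le1$ and $0$ for $t\ge2$.

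**The chain.** Let $N=2(T+1)$ and $\Phi=5(1+\tanh)$. For $y\in\mathbb R^N$, with the convention $y_0=1$, define
$$W(y)=\sum_{i=1}^N\Psi(y_{i-1})\Phi(y_i).$$
Then $0\le W\le10N$ and $|\nabla W|\lesssim\sqrt N$. Choose $R\asymp\sqrt N$ with $R\ge2\max\{\sqrt N,\sup|\nabla W|\}$. For $V\in\mathbb R^{p\times N}$ with orthonormal columns $V_1,\dots,V_N$, set
$$F(x)=\tfrac12|x|^2-\chi(|x|/R)\,W(V^\top x),\qquad F_*=\min F,\qquad E=(F-F_*)/N .$$
By rotation invariance, $F_*$ does not depend on $V$. Evaluating at $x=\sum_iV_i$ and using $\Phi(1)>8.5$ gives $-10N\le F_*\le-8N$. Therefore
$$\frac{|x|^2}{2N}-2\le E(x)\le\frac{|x|^2}{2N}+10.\tag{B.1}$$

**The instance.** Fix a smooth nondecreasing $\sigma:[0,\infty)\to[0,200]$ that is the identity on $[0,100]$ and constant on $[200,\infty)$. For a small absolute constant $c_1$ and a large absolute constant $K$, put
$$s=\sqrt{3C},\qquad \delta=c_1\min\Big\{s,\frac{U^2}{\kappa^2C^2N}\Big\},\qquad g=K\sqrt{\delta/N},\qquad h(\theta)=\delta\,\sigma\big(E(\theta/g)\big).$$
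Let $z$ be uniform on $\{\pm1\}$, let $G_\theta(z)=(s+h(\theta))z$, and let $\mathbb Q$ be the law of $sz$. The model is well specified because $\min h=0$. If $c_1\le1/200$, then $0\le h\le s\le1/4$, so Lemma E.1 applies.

Where $E\le200$, (B.1) and Lemma B.1 below give $|\nabla F|\lesssim\sqrt N$. Elsewhere $h$ is locally constant. Thus
$$|\nabla h|\lesssim\frac{\delta}{g\sqrt N}=\frac{\sqrt\delta}K,\qquad \|\nabla^2h\|_{\rm op}\lesssim\frac\delta{g^2N}=\frac1{K^2}.$$
Fix $K$ so that both are at most $1$. The regularity requirements then hold.

Lemma E.1 gives Assumption 3 everywhere, together with $sh\le D\le3sh$. By (B.1), $D(0)\le30s\delta$, while $D\ge70s\delta$ outside the ball $\mathcal B=\{|\theta|\le12g\sqrt N\}$. It therefore suffices to check Assumption 4 on $\mathcal B$.

On $\mathcal B$ we have $E(\theta/g)\le82$, so $h=\delta E(\cdot/g)$. Lemma B.1 then gives
$$h\lesssim gN|\nabla h|\lesssim\sqrt{\delta N}\,|\nabla h| .$$
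At every lengthscale at least $1$, Lemma E.1 gives $v_\theta(z)=bz$ with $0\le b\le9s^2h$. If $h=0$, take $u=0$. Otherwise take
$$u=(1-\sqrt{1-\kappa})\,b\,\frac{\nabla h}{|\nabla h|^2}.$$
Then $\|Au-v\|^2=(1-\kappa)\|v\|^2$ and $|u|\lesssim\kappa C\sqrt{\delta N}\le\sqrt{c_1}\,U$. For small $c_1$, the instance lies in $\mathcal I(C,\kappa,U)$.

**Hardness.** We follow the random-rotation argument of Carmon et al. (2020). Draw $V$ uniformly. The target does not depend on $V$, so we may condition on the data and on the algorithm's randomness. We may assume that exactly $T$ calls are made, and we treat the output as query $T+1$.

Define $F_t$ like $F$, keeping only the first $t$ summands of $W$. It depends only on $V_1,\dots,V_t$. The functions $F$ and $F_t$ agree near any $x$ such that
$$|x|>2R\qquad\text{or}\qquad|V_j^\top x|<\tfrac12\ \text{ for all }j\ge t.\tag{B.2}$$

Consider the run in which call $t$ is answered with $F_t$ in place of $F$, keeping the constant $F_*$. Write its queries as $gx_t$. Then $x_t$ depends only on $V_1,\dots,V_{t-1}$. Given these columns, each $V_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $p-N$.

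By the spherical cap bound and a union bound, the probability that (B.2) fails for some $x_t$, $t\le T+1$, is at most
$$2N^2\exp\big(-(p-N)/(32R^2)\big).$$
This is at most $1/2$ for some $p=O(N\log N)$.

When (B.2) never fails, induction shows that this run coincides with the true run. Then $F(x_{T+1})=F_{T+1}(x_{T+1})\ge-5N$, so $E(x_{T+1})\ge3$ and $D(\hat\theta)\ge3s\delta$. Averaging over $V$ yields a fixed instance with the stated bound. ∎

**Lemma B.1 (Geometry of the chain).** *For all $x$,*
$$\|\nabla^2F(x)\|_{\rm op}\lesssim1,\qquad|\nabla F(x)|\lesssim|x|+\sqrt N,\qquad F(x)-F_*\lesssim(N+|x|^2)\,|\nabla F(x)| .$$

*Proof.* The Hessian of $W$ is tridiagonal with bounded entries. The first two derivatives of the cutoff are $O(N^{-1/2})$ and $O(N^{-1})$. The product rule gives the first two bounds.

Put $y=V^\top x$ and $\Omega=\{x:|x|<R,\ y_i\ge1\text{ for all }i\}$. We claim that $|\nabla F|\ge1$ outside $\Omega$.

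- If $|x|\ge R$, the radial derivative of $F$ is at least $|x|-\sup|\nabla W|\ge R/2\ge1$, because $\chi'\le0$ and $W\ge0$.
- If $|x|<R$, let $i$ be the first index with $y_i<1$. Then $V_i^\top\nabla F\le y_i-\Phi'(y_i)\le-1$, since $\Phi'\ge2$ on $[-1,1]$ and $\Phi'\ge0$ everywhere.

The third bound follows outside $\Omega$ from $F-F_*\le\frac12|x|^2+10N$.

The claim also shows that a minimizer $x_*$ lies in the convex set $\Omega$. On $\Omega$, the value and gradient of $F$ agree with those of $\frac12|x|^2-\sum_i\Phi(y_i)$, which is convex there. Hence $F(x)-F_*\le\nabla F(x)^\top(x-x_*)\le2R|\nabla F(x)|$ on $\Omega$. ∎

## C Proof of Theorem 4.2

**The instance.** Let $\xi\sim\mathcal N(0,\mathrm{Id}_p/p)$, and let $z$ be an independent uniform sign. Put $e(\varphi)=(\cos\varphi,\sin\varphi)$ and
$$Y_{x,\zeta}=\big(x+\xi,\ zs\,e(\zeta/s)\big)\in\mathbb R^{p+2}.\tag{C.1}$$

Fix an absolute constant $\Lambda\ge25$. Fix a smooth nondecreasing $\vartheta$ with $\vartheta(t)=t$ on $[0,\frac14]$ and $\vartheta=1$ on $[1,\infty)$. Keep $\Psi$ and $\chi$ from Appendix B. For $|\theta^*|\le\Lambda$, write $r=|\theta-\theta^*|$ and define $G_\theta=Y_{x(\theta),\zeta(\theta)}$ by
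$$x(\theta)=w\,\chi\Big(\frac{|\theta|}{4\Lambda}\Big)\big[\theta^*+\Psi(2r)(\theta-\theta^*)\big],\qquad \zeta(\theta)=H\Big[\vartheta(r^2)+M\,\Psi\Big(\frac{|\theta|}{4\Lambda}\Big)\Big].\tag{C.2}$$
The target $\mathbb Q=\mathbb P_{\theta^*}$ is the law of $Y_{x^*,0}$, where $x^*=w\theta^*$.

Proposition C.1 below shows that, for each $0<w\le c_2\sqrt\kappa\,C^{3/2}$, the parameters $s,H,M$ can be chosen independently of $\theta^*$ so that the instance lies in $\mathcal I(C,\kappa,1)$ and
$$D(\theta)\gtrsim\frac w{\sqrt{\kappa C}}\qquad\text{whenever }|\theta-\theta^*|>1.\tag{C.3}$$

Let $G^\circ$ be obtained from (C.2) by replacing $\Psi(2r)$ and $\vartheta(r^2)$ by $1$. It does not depend on $\theta^*$, and it agrees with $G$ on $\{r>1\}$.

**Reduction to finding the ball.** Draw $\theta^*$ uniformly from the ball of radius $\Lambda$, and run the algorithm with $G^\circ$. Let $\mathcal A$ be the event that some query or the output lies within distance $1$ of $\theta^*$. Outside $\mathcal A$, this run coincides with the true run, and (C.3) applies to its output. So it suffices to show that $\Pr(\mathcal A)\le1/2$.

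If the data are independent of $\theta^*$, a volume comparison gives
$$\Pr(\mathcal A)\le(2/\Lambda)^p.\tag{C.4}$$

Take $w=\min\{b/\Lambda,\ c_2\sqrt\kappa\,C^{3/2}\}$, so that $|x^*|\le b$. The error in (C.3) is then of order at least $\min\{C,b/\sqrt{\kappa C}\}$. We consider three choices of $b$. Let $\mathbb Q^\circ$ be the law of $Y_{0,0}$.

**Clean data: $b=m^{-1/2}$.** The likelihood ratio of $\mathbb Q^{\otimes m}$ to $(\mathbb Q^\circ)^{\otimes m}$ has second moment
$$\exp(mp|x^*|^2)\tag{C.5}$$
under the latter law. This is at most $e^p$. Cauchy–Schwarz and (C.4) give $\Pr(\mathcal A)\le(2e/\Lambda)^{p/2}\le1/2$.

**Total variation: $b=\varepsilon/\sqrt p$.** Pinsker's inequality gives $\mathrm{TV}(\mathbb Q,\mathbb Q^\circ)\le\sqrt p\,b/2\le\varepsilon$. Sample from $\mathbb Q^\circ$ and apply (C.4).

**Huber's model: $b=\varepsilon/(2p)$.** Let $y$ denote the first $p$ coordinates. Then $\mathrm d\mathbb Q/\mathrm d\mathbb Q^\circ\le e^{pb|y|}$. By Gaussian concentration,
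$$Z:=\mathbb E\,e^{pb|\xi|}\le e^{pb+pb^2/2}\le e^\varepsilon\le(1-\varepsilon)^{-1}.$$
The law $Z^{-1}e^{pb|y|}\,\mathbb Q^\circ$ therefore dominates $(1-\varepsilon)\mathbb Q$, and it does not depend on $\theta^*$. Sample from it and apply (C.4).

In each contamination model, use the larger of the two available values of $b$. Averaging over $\theta^*$ yields a fixed instance. ∎

**Proposition C.1 (Validity of the instance).** *Let $C,\kappa\le c$ and $0<w\le c_2\sqrt\kappa\,C^{3/2}$, where $c_2$ is a small absolute constant. There are $s,H,M$ such that, for every $|\theta^*|\le\Lambda$, the instance (C.2) lies in $\mathcal I(C,\kappa,1)$ and satisfies (C.3). It also satisfies the exact form of Assumption 4 with $U\lesssim\kappa^{-1/2}$.*

*Proof.* Take $s=K\sqrt C\le1$ and $H=\omega w/s^2$, with $\omega\ge1$. We will fix the absolute constants $K$ and $M$, then $\omega\asymp\kappa^{-1/2}$, and finally $c_2$. These choices give $w\le H\lesssim c_2s$. For small $c_2$, we therefore have $|x|\le1$, $|x-x^*|\le1$ and $0\le\zeta\le s$ everywhere. Thus Lemma E.2 applies.

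*Regularity.* The first two derivatives of $x$ and $\zeta$ along unit vectors are $O(H)$. Those of $G$ are $O(H+H^2/s)$, hence at most $1$ for small $c_2$. Also $\|G_\theta\|^2=|x|^2+1+s^2\le3$.

*Gradient dominance.* Lemma E.2 gives $\|v_\theta\|\gtrsim|x-x^*|+s^2\zeta\gtrsim sD(\theta)$. Assumption 3 therefore holds everywhere once $K$ is large.

*The sublevel set.* Since $w\le sH$, we have $D(0)\lesssim\Lambda w+sH\lesssim sH$. Outside $\mathcal B=\{|\theta|\le4\Lambda\}$, we have $D\gtrsim MsH$. The constants in these two bounds do not depend on $M$. Fix $M$ so large that $\{D\le2D(0)\}\subseteq\mathcal B$.

*Projection residual.* Fix a lengthscale in $[1,100]$. At $\theta^*$ we have $v=0$, so $u=0$ works. For any other $\theta\in\mathcal B$, put $n=(\theta-\theta^*)/r$. Then $x-x^*=X(r)n$, where $X(r)=wr\Psi(2r)$ is nondecreasing.

Put $\zeta'=\partial_n\zeta$. It is nonnegative, because the term containing $M$ varies only where $|\theta|\ge2\Lambda$, and there $\theta^\top n>0$. Lemma E.2 gives numbers $g_1\asymp X$ and $g_2\asymp s^2\zeta$ with
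$$\langle v,An\rangle=g_1X'+g_2\zeta',\qquad\|An\|^2=X'^2+\zeta'^2,\qquad\|v\|\asymp g_1+g_2 .$$
There are two regions.

- If $r\ge\frac12$, then $X'=w$, $g_1\asymp w$ and $g_2\asymp\omega w$. Hence $\langle v,An\rangle\gtrsim w\|An\|$, $\|An\|\ge w$ and $\|v\|\lesssim\omega w$.
- If $r<\frac12$, then $\zeta=Hr^2$ and $\zeta'=2Hr$. As $X$ vanishes on $[0,\frac14]$, we have $X\lesssim wr^2$ and $X'\lesssim wr$. Thus $g_1\lesssim g_2$ and $X'\lesssim\zeta'$. It follows that $\langle v,An\rangle\gtrsim\|v\|\,\|An\|$ and $\|v\|\lesssim s^2Hr^2\lesssim\|An\|$.

In both regions, for an absolute constant $c_3$ that does not depend on $\omega\ge1$,
$$\langle v,An\rangle\ge\frac{c_3}\omega\|v\|\,\|An\|,\qquad\|An\|\ge\frac{c_3}\omega\|v\| .$$
Choose $\omega=c_3/\sqrt\kappa$, which is at least $1$ for $\kappa\le c$. Set $u=\sqrt\kappa\,\|v\|\,n/\|An\|$. Then $|u|\le1$ and
$$\|Au-v\|^2\le\kappa\|v\|^2-2\kappa\|v\|^2+\|v\|^2=(1-\kappa)\|v\|^2 .$$

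*The exact form.* A least-squares minimizer $u^*$ has no larger residual than $u$, so only its norm needs a bound. If $r\ge\frac12$, the Jacobian of $x$ is $w\,\mathrm{Id}$. Hence $w|u^*|\le\|Au^*\|\le\|v\|\lesssim\omega w$.

If $r<\frac12$, radial symmetry makes $A^*v$ parallel to $n$ and makes $n$ an eigenvector of $A^*A$. Some minimizer is then parallel to $n$, with norm at most $\|v\|/\|An\|\lesssim1$.

*The error.* If $r>1$, then $\zeta\ge H$. So $D\gtrsim sH=\omega w/s\asymp w/\sqrt{\kappa C}$, which is (C.3). ∎

## D Proof of Theorem 4.4

We use two published results.

- **Isolation** (Calabro et al., 2008). Suppose that, for every $\delta>0$, satisfiability of 3-CNFs with at most one satisfying assignment can be decided in randomized time $O(2^{\delta N})$. Then the same is true of 3-SAT.
- **Good codes** (Justesen, 1972). There are absolute constants $a_0,\delta_0>0$ and codes $\mathrm{Enc}:\{0,1\}^N\to\{\pm1\}^p$, with $N\le p\le a_0N$, that can be encoded and decoded from $\delta_0p$ errors in polynomial time.

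The decode-and-check step below is in the spirit of Juels and Wattenberg (1999).

Take $\Lambda\ge\max\{25,\delta_0^{-1/2}\}$ in Appendix C. Choose the cutoff functions to be computable in polynomial time. The scale parameters can be taken rational, at the cost of changing absolute constants. Given a 3-CNF with a unique satisfying assignment $\sigma$, use (C.2) with
$$\theta^*=\frac{\Lambda}{\sqrt p}\,\mathrm{Enc}(\sigma),\qquad w=\min\Big\{\frac1\Lambda\sqrt{\frac{c'}m},\ c_2\sqrt\kappa\,C^{3/2}\Big\}.$$

**The program.** Each coordinate in which $\theta$ and $\theta^*$ have different signs contributes at least $\Lambda^2/p$ to $|\theta-\theta^*|^2$. So if $|\theta-\theta^*|\le1$, there are at most $\delta_0p$ such coordinates, and decoding $\operatorname{sign}(\theta)$ returns $\sigma$.

To evaluate $G_\theta$, decode $\operatorname{sign}(\theta)$ and test the result on the formula. If it satisfies the formula, compute $\theta^*$ and use (C.2). Otherwise $|\theta-\theta^*|>1$, and we return $G^\circ_\theta$. This program can be written down from the formula alone.

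**The reduction.** Suppose that an algorithm as in the theorem exists. By (C.3), an output farther than $1$ from $\theta^*$ has error at least an absolute constant times $\sqrt{c'}\min\{C,(\kappa Cm)^{-1/2}\}$. For small $c'$, this exceeds the promised error. Hence, on data from $\mathbb Q$, decoding the signs of the output yields $\sigma$ with probability at least $1/2$.

The second moment (C.5) is now at most $e^{c'p}$. By Cauchy–Schwarz, the same procedure finds $\sigma$ with probability at least $\frac14e^{-c'p}$ on data from $\mathbb Q^\circ$. Such rounded data can be generated without knowing $\sigma$, in polynomial time and to total variation error $e^{-p}/8$.

Repeat the procedure $O(e^{c'p})$ times, stopping each run at its time bound. Accept only if a satisfying assignment is found. This decides formulas with at most one satisfying assignment, with bounded error, in time $2^{3c'a_0N}\operatorname{poly}(N)$. For small $c'$, isolation then contradicts rETH. ∎

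## E Auxiliary Results

In both lemmas, $v$ is formed with the Gaussian kernel $e^{-\tau|x-y|^2/2}$, and $D$ is the MMD at $\tau=1$.

**Lemma E.1 (Two symmetric points).** *Let $0\le h\le s\le1/4$ and $0<\tau\le1$. Let the model and target be the laws of $(s+h)z$ and $sz$, for a uniform sign $z$. Then $v(z)=bz$ with $0\le b\le9s^2h$, and $sh\le D\le3sh$. At $\tau=1$, we also have $b\ge sD/\sqrt3$.*

*Proof.* Let $\omega\sim\mathcal N(0,\tau)$. The mean embedding of the law of $tz$ is $y\mapsto\mathbb E[\cos(\omega y)\cos(\omega t)]$. Put $J_\tau(y,t)=\mathbb E[\omega^2\sin(\omega y)\sin(\omega t)]$. Differentiation gives $v(z)=bz$ and
$$b=\int_s^{s+h}J_\tau(s+h,t)\,\mathrm dt,\qquad D^2=\iint_{[s,s+h]^2}J_1(y,t)\,\mathrm dy\,\mathrm dt .$$
We have $\mathbb E\omega^4=3\tau^2$, $\mathbb E\omega^6=15\tau^3$, and
$$1-\frac{\alpha^2+\beta^2}6\le\frac{\sin\alpha\,\sin\beta}{\alpha\beta}\le1 .$$
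Hence $\tau^2yt\le J_\tau(y,t)\le3\tau^2yt$ on $[0,\frac12]^2$. With $I=\int_s^{s+h}t\,\mathrm dt\in[sh,\frac32sh]$, it follows that
$$I\le D\le\sqrt3\,I,\qquad \tau^2(s+h)I\le b\le3\tau^2(s+h)I .$$
These inequalities give all the claims. ∎

**Lemma E.2 (A Gaussian times a rotating pair).** *Let the model and target be the laws of $Y_{x,\zeta}$ and $Y_{x^*,0}$ from (C.1). Suppose that $|x-x^*|\le1$, $0<s\le1$, $0\le\zeta\le s$ and $10^{-4}\le\tau\le1$. The fields $\partial_{x_1}Y,\dots,\partial_{x_p}Y,\partial_\zeta Y$ are orthonormal, and there are $\alpha,\beta\asymp1$ with*
$$\langle v,\partial_{x_i}Y\rangle=\alpha\,(x_i-x_i^*),\qquad\langle v,\partial_\zeta Y\rangle=\beta s^2\zeta .$$
*Moreover,*
$$D\asymp|x-x^*|+s\zeta,\qquad\|v\|\asymp|x-x^*|+s^2\zeta .$$

*Proof.* Orthonormality is immediate from (C.1). Put
$$\varphi=\zeta/s\in[0,1],\qquad q=\tau s^2,\qquad a=(1+2\tau/p)^{-p/2}\in[e^{-1},1],\qquad \tau'=\frac{\tau}{1+2\tau/p}\asymp1 .$$
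The kernel factorizes over the two blocks of coordinates. Gaussian integration shows that half the squared MMD at parameter $\tau$ equals
$$a\,e^{-q}\Big[\cosh q-e^{-\tau'|x-x^*|^2/2}\cosh(q\cos\varphi)\Big].$$
By the chain rule, its partial derivatives are the stated inner products. Its gradient in $x$ is $\alpha(x-x^*)$ with $\alpha\asymp1$. Its derivative in $\zeta$ is comparable to
$$s^{-1}q\sin\varphi\,\sinh(q\cos\varphi)\asymp s^{-1}q^2\varphi\asymp s^2\zeta .$$
Integrating these derivatives at $\tau=1$ along the segment from $(x^*,0)$ gives the estimate for $D$. Bessel's inequality gives the lower bound on $\|v\|$.

For the upper bound, let $\mu_x$ be the mean embedding of $\mathcal N(x,\mathrm{Id}_p/p)$. The embedding of the pair is
$$\nu_\varphi(y)=e^{-\tau(|y|^2+s^2)/2}\cosh\big(\tau s\,y^\top e(\varphi)\big),\qquad y\in\mathbb R^2 .$$
With $\bar\nu=\nu_\varphi-\nu_0$, the witness function is
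$$\mu_x\otimes\bar\nu+(\mu_x-\mu_{x^*})\otimes\nu_0 .$$
The second summand is the witness between two translates of one law, so its gradient has norm at most $|x-x^*|$.

For the first summand, note that $|\mu_x|\le1$, $|\nabla\mu_x|\le1$, and $\bar\nu$ is even. It therefore suffices to bound $\bar\nu$ and $\nabla\bar\nu$ at $y=se(\varphi)$. There,
$$\bar\nu=e^{-q}\big[\cosh q-\cosh(q\cos\varphi)\big]=O(q^2\varphi^2),$$
$$\nabla\bar\nu=-\tau y\bar\nu+\tau s\,e^{-q}\big[\sinh(q)\,e(\varphi)-\sinh(q\cos\varphi)\,e(0)\big]=O(sq\varphi).$$
Both are $O(s^3\varphi)=O(s^2\zeta)$, which completes the proof. ∎
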